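# Near Optimal Graph Elimination into Overlapping Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

How quickly can a graph be broken into pieces that we already know how to handle? We study elimination distance and H-treewidth, where vertices are removed recursively until each component lies in one of several overlapping graph classes. The general algorithms known for these parameters take time at least exponential in the optimum.

We give polynomial-time approximation algorithms, one of which adapts the hyperedge cutting method from Bayesian active learning. For every hereditary class closed under disjoint union, we prove that vertex deletion, elimination distance and H-treewidth either all admit a polynomial-time opt^{O(1)}-approximation or none does. When deletion has a constant-factor approximation, our ratios match the best known ones for ordinary treewidth and treedepth. We apply the results to bounded degree, interval, bipartite, chordal and planar graphs, and to any mixture of these.

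## 1 Introduction

Many graph algorithms remove a few vertices and recurse on the components. Treedepth and treewidth measure the cost of continuing until nothing is left. Often the recursion can stop much earlier.

For instance, vertex cover is easy on a bipartite component, and isomorphism is easy on a component of bounded degree. The *elimination distance* to a class H (Bulian and Dawar, 2016) and the *H-treewidth* (Eiben et al., 2021) charge nothing for components in H. Different components may also be easy for different reasons, which leads to *scattered* classes (Ganian et al., 2017; Jacob et al., 2023a). Using any of these structures requires finding it first. This paper determines when that can be done approximately in polynomial time.

The case without early stopping is well understood. For a graph of treewidth k, one can find a tree decomposition of width O(k√log k) in polynomial time (Feige et al., 2008). This gives an elimination forest of depth O(k√log k · log n) (Bodlaender et al., 1995). Depth O(dk log^{3/2} k) is also achievable, where d is the treedepth (Czerwiński et al., 2021).

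With early stopping, the general results are fixed-parameter algorithms:

- Jansen et al. (2021) obtain ratios polynomial in the optimum for many classes. In special cases, such as bipartite graphs, their framework runs in polynomial time.
- Agrawal et al. (2022) show that, under a definability assumption, deletion, elimination and decomposition are equivalent for non-uniform fixed-parameter tractability.
- Jansen et al. (2023), the closest work to ours, give a 5-approximation for H-treewidth. It uses an exact deletion algorithm and time at least exponential in k.

For deletion to scattered classes, polynomial-time approximations are known for special pairs of classes (Jacob et al., 2023b). To our knowledge, a polynomial-time counterpart of the general results has remained open. We know of no earlier polylogarithmic ratio for either parameter, even when H is the class of bipartite or of subcubic graphs.

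The classical algorithms halve the number of vertices, which is the wrong goal here. A bipartite expander with one triangle attached has elimination distance 1 to bipartite graphs, yet halving it costs Ω(n) vertices. Javdani et al. (2014) met the same difficulty in active learning, where tests need only confine the hypotheses to one of several overlapping decision regions. Their *Hyperedge Cutting* (HEC) algorithm restates this goal as cutting all hyperedges of an auxiliary hypergraph, and cuts them greedily. Our first algorithm carries that idea over to graphs. Vertices serve as hypotheses, separators as tests, and graph classes as decisions.

The paper contains four results:

1. A greedy hyperedge cutting algorithm attains the treedepth ratio O(√log k · log n) for elimination distance to bipartite graphs and to classes with finitely many connected obstructions.
2. Approximation algorithms for deletion to the individual classes yield polynomial-time approximations for decomposition, elimination and deletion to their mixture. The ratios do not depend on the number of classes.
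3. The three problems are equivalent with respect to polynomial-time opt^{O(1)}-approximation.
4. Any ratio for H-treewidth or elimination distance transfers to treewidth or treedepth, so our sharpest ratios cannot be improved without improving those.

## 2 Problem Statement

Let G = (V, E) have n vertices. We write N(C) for the set of neighbors of C outside C, and N[C] = C ∪ N(C). We identify a vertex set with the subgraph it induces. Throughout, log z means max(1, log₂ z).

We are given graph classes H₁, …, H_t. Each contains the empty graph and is closed under induced subgraphs and disjoint unions. Let H be the class of graphs in which every component belongs to some H_i. Then H has the same closure properties, and t = 1 gives the usual setting of a single class.

An *obstruction* for a class is a minimal vertex set of G that is not in the class. Closure under disjoint union makes every obstruction connected.

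**Three ways to reach H.**

- A *deletion set* is a set M with G − M ∈ H. Let **s** be its minimum size.
- An *elimination forest* removes one vertex from each component that is not in H, and recurses on the resulting components. Its *depth* is the number of rounds. The minimum depth **d** is the elimination distance to H.
- An *H-decomposition* consists of a deletion set M and a tree decomposition of G[M] in which the neighborhood of each component of G − M lies in a bag. These components are the *base components*. The *size* is the largest number of vertices in a bag. Let **k** be the minimum size. The H-treewidth is max(0, k − 1).

All three numbers vanish exactly when G ∈ H, and none increases on passing to an induced subgraph. The root-to-leaf paths of an elimination forest can serve as bags, so k ≤ d ≤ s. Our algorithms treat components separately, so we assume that the input is connected and not in H.

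Overlap cannot be handled by trying each class in turn. Join K_{m,m} to K_m by one edge. One deletion leaves a bipartite graph and a clique. Reaching only bipartite graphs, or only unions of cliques, takes depth about m.

**Separators.** A *separation* is a pair (L, R) with L ∪ R = V and no edge between L∖R and R∖L. Its *order* is |L ∩ R|. Its *ratio* for a set A ⊆ V is

|L ∩ R| / (|A ∩ L| · |A ∩ R|),

taken to be infinite if the denominator is zero. We use the following published result.

**Fact 1** (Feige et al., 2008). *There are a constant c₀ ≥ 1 and polynomial-time algorithms for the following tasks.*

*(a) Given a graph and a nonempty vertex set A, find a separation whose ratio for A is within a factor c₀√(log |A|) of the minimum.*

*(b) Given a graph with a probability distribution on its vertices, suppose that removing some set of at most k vertices leaves only components of mass at most 2/3. Find at most c₀k√log k vertices whose removal leaves only components of mass at most 3/4.*

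Where a cited routine is randomized, we repeat it, and our guarantees hold with high probability.

## 3 The Cutting Algorithm

### 3.1 Overview

A component is finished when *there exists* a class that contains it. Following Javdani et al. (2014), we replace this condition by the requirement that *all* hyperedges of a splitting hypergraph be cut. We then show that a small separator always cuts a constant fraction of the remaining hyperedge weight.

The outcome of a test here depends on earlier deletions, so their analysis through adaptive submodularity does not apply. A separator argument takes its place. Section 4 treats every class with an approximate deletion algorithm.

### 3.2 Splitting hypergraph construction

A *cover* for H_i is a function x_i : V → [0, 1] with x_i(O) ≥ 1 for every H_i-obstruction O. Here x_i(O) is the sum of x_i over O.

Fix one cover for each class. The *hyperedges* are the tuples (v₁, …, v_t) of positive weight x₁(v₁) ⋯ x_t(v_t). A vertex may occur more than once in a tuple. The total weight of the hyperedges inside a set C is

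Φ(C) = x₁(C) ⋯ x_t(C).  (1)

A set M *cuts* a hyperedge if no component of G − M contains it. A product with one factor per decision also appears in the successor of HEC by Chen et al. (2015).

### 3.3 Relating elimination and hyperedge cutting

**Theorem 1.** *G − M ∈ H if and only if there are covers x₁, …, x_t for which M cuts every hyperedge.*

Any covers therefore give a sound stopping rule. Minimum covers are a good choice, because they put little weight on pieces that an optimal solution leaves intact.

**Lemma 1.** *If x_i is a cover of minimum total weight and C ∈ H_i, then x_i(C) ≤ |N(C)|.*

### 3.4 The greedy algorithm

Call H_i *γ-roundable* if the following can be done in polynomial time:

- compute a minimum cover;
- convert any cover of total weight z into an H_i-deletion set of size at most γz.

Let b = max(c₀, 9) · k√log k. Since k is unknown, we try all values and keep the shallowest forest.

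> **Algorithm 1.** Compute minimum covers x₁, …, x_t of G once. Process a component C as follows.
>
> 1. If x_i(C) ≤ 2k for some i, round x_i on C, delete the resulting set, and stop.
> 2. Otherwise let π_i = x_i / x_i(C) on C. For each j, compute two candidate separators of G[C]. The first comes from Fact 1(b) applied to π_j. The second is L ∩ R for a separation minimizing
>
>    |L ∩ R| + 12k · (π₁(R∖L) + π_j(L∖R)).  (2)
>
> 3. Among the candidates of size at most b, delete one that minimizes the largest value of Φ on a remaining component. Abandon this guess of k if no candidate achieves (3/4)Φ(C). Otherwise recurse.

### 3.5 Theoretical Analysis

Balancing one class at a time can fail, because the weight for H_i may sit in a highly connected piece that belongs to H_j. However, no base component can hold most of the weight for all classes at once. Thus some factor of (1) can always be reduced.

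**Lemma 2.** *With the correct k, step 2 produces a candidate Z of size at most b such that Φ(C′) ≤ (3/4)Φ(C) for every component C′ of C − Z.*

**Theorem 2.** *If every H_i is γ-roundable, Algorithm 1 runs in polynomial time and returns an elimination forest of depth*

O(t · k√log k · log n + γk).

The rounding loss enters only additively. When t = 1 and H₁ contains only the empty graph, the hyperedges are single vertices and we recover the classical algorithm for treedepth.

## 4 Efficient Implementation

Algorithm 1 needs minimum covers, which may be hard to compute. From now on we assume only a polynomial-time *deletion routine* for each H_i. On any graph with at most n vertices, it returns an H_i-deletion set of size at most β · opt^c. Here c ≥ 1 is a constant, and β ≥ 1 may depend on n. Such a routine also recognizes H_i, since it returns the empty set exactly when opt = 0.

### 4.1 Improving the hypergraph while cutting it

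We keep sets X_i with G − X_i ∈ H_i, starting from X_i = V. Their indicator functions are covers, so the hyperedges are the tuples in X₁ × ⋯ × X_t.

Given a set W of K vertices and a separator S, call a pair in W × W *live* if both vertices lie in one component of G − S that contains a hyperedge. We greedily add separators that destroy at least 4K live pairs per vertex. When we find none, we show that some X_i can be made smaller. The idea of shrinking a deletion set whenever a decomposition step gets stuck is due to Jansen et al. (2023).

> **Algorithm 2: Cut(W).** Set S = ∅. Suppose some component Q of G − S contains a hyperedge, and A = Q ∩ W has more than K/2 vertices. Perform the first applicable step below, and repeat. When no such Q exists, return S.
>
> 1. Apply Fact 1(a) to G and A. If the separation (L, R) found has ratio at most 1/(4K), add L ∩ R to S.
> 2. If, for some i, a smallest vertex set Z meeting all A–X_i paths of G has |Z| ≤ |A|²/(4K), add Z to S.
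> 3. For each i, take a maximum family of vertex-disjoint A–X_i paths in G. Let Y_i be the set of their ends in X_i. Let D_i be the output of the H_i-deletion routine on G − (X_i∖Y_i). If |D_i| < |Y_i| for some i, replace X_i by (X_i∖Y_i) ∪ D_i and reset S = ∅.
> 4. Report failure.

Paths consisting of a single vertex are allowed.

**Theorem 3.** *Let K ≥ 4. Cut(W) runs in polynomial time. Unless it fails, it returns S with |S| ≤ K/4 such that every component of G − S belongs to H or contains at most K/2 vertices of W. It does not fail if*

K ≥ 16β(18αk)^c, *where* α = c₀√log K.  (3)

### 4.2 Decompositions, forests and deletion sets

We use Cut inside the recursion of Robertson and Seymour (1995). For a sufficiently large constant λ depending only on c, define

κ(z) = λβ · (z√(log βz))^c.

**Theorem 4.** *Given deletion routines for H₁, …, H_t, one can compute in polynomial time:*

*(a) an H-decomposition of size at most κ(k);*

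*(b) an elimination forest of depth O(κ(k) · min{log n, d log κ(k)});*

*(c) an H-deletion set of size O(κ(s) log κ(s)).*

Part (b) extends the treedepth bound of Czerwiński et al. (2021), and uses their idea of a decomposition whose subtrees induce connected subgraphs.

The assumption of a deletion routine is also necessary.

**Theorem 5.** *Let H be closed under induced subgraphs and disjoint unions. Suppose one of the three problems of Section 2 has a polynomial-time algorithm whose output has value at most β · opt^c, for constants β and c. Then all three have such algorithms.*

## 5 Applications

### 5.1 Single classes

The table lists the resulting approximation ratios.

| Class | Deletion ratio used | Ratio for H-treewidth | Ratio for elimination distance |
|---|---|---|---|
| Finitely many connected obstructions | O(1) | O(√log k) | O(√log k · log n) |
| Interval | 8 (Cao, 2016) | O(√log k) | O(√log k · log n) |
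| Bipartite | O(√log n) (Agarwal et al., 2005) | O(log n) | O(√log k · log n) |
| Chordal | O(log² n) (Agrawal et al., 2020) | O(log^{5/2} n) | O(log^{7/2} n) |
| Planar, any fixed ε > 0 | O(opt^{ε/2}) (Jansen and Włodarczyk, 2022) | O(k^ε) | O(k^ε log n) |

The first row includes graphs of bounded degree, cographs, claw-free graphs and unions of cliques. If obstructions have at most r vertices, deleting a maximal family of disjoint obstructions is an r-approximation. Such a class is also r-roundable: solve the linear program for a minimum cover, and round by keeping the vertices of weight at least 1/r.

The elimination ratio for bipartite graphs comes from Theorem 2 and Section 7.6. All other ratios come from Theorem 4. In the first two rows, Theorem 4(b) also gives depth O(dk log^{3/2} k), independently of n.

### 5.2 Overlapping classes

Theorem 4 applies to any mixture of the rows, with the largest β and c among them. For example, suppose every component must be an interval graph, a cograph or a graph of maximum degree 3. We obtain ratio O(√log k) for H-treewidth and O(log^{3/2} s) for deletion.

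Any further improvement for H-treewidth or elimination distance would carry over to the classical parameters.

**Proposition 1.** *Suppose H is not the class of all graphs. Every graph G can be turned into a graph G′ with k(G′) = tw(G) + 1 and d(G′) = td(G). Solutions for G′ can be converted into solutions for G of no larger value. Both transformations take polynomial time.*

## 6 Conclusions

We treated graph elimination as a search that ends inside one of several overlapping regions, and measured progress by the hyperedges it cuts. We gave polynomial-time approximations for elimination distance and H-treewidth. We also showed that these admit an opt^{O(1)}-approximation exactly when vertex deletion does.

Our ratios for chordal and planar graphs inherit the losses of their deletion routines. We do not know whether that loss can always be made additive, as it is in Theorem 2.

## 7 Appendix

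An H-decomposition extends to a tree decomposition of G. For each base component C, attach a leaf with bag N[C] to a bag containing N(C). We call the result the *extended decomposition*, and the new nodes *base leaves*.

We use two standard facts about tree decompositions:

- Each tree edge defines a separation whose separator is the intersection of its two bags.
- For any probability distribution on the vertices, removing some bag leaves only components of mass at most 1/2.

### 7.1 Theorem 1 and Lemma 1: the splitting hypergraph

*Proof of Theorem 1.* Suppose M cuts every hyperedge, and let C be a component of G − M. By (1), x_i(C) = 0 for some i. So C contains no H_i-obstruction, and C ∈ H_i.

Conversely, suppose G − M ∈ H. Let U_i be the union of the components of G − M that belong to H_i. Then U_i ∈ H_i, so the indicator of V∖U_i is a cover. For these covers, every component of G − M has a zero factor in (1). ∎

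*Proof of Lemma 1.* Change x_i to 0 on C and to 1 on N(C). An obstruction that meets C is connected and is not contained in C, so it meets N(C). The new function is therefore a cover. Its total weight is at most x_i(V) − x_i(C) + |N(C)|, and minimality gives the claim. ∎

### 7.2 Lemma 2 and Theorem 2: greedy performance

*Minimizing (2).* This is a minimum cut problem, on the following network.

- Split each vertex v into an arc v⁻ → v⁺ of capacity 1.
- For each edge uv, add arcs u⁺ → v⁻ and v⁺ → u⁻ of infinite capacity.
- Join the source to v⁻ with capacity 12kπ₁(v).
- Join v⁺ to the sink with capacity 12kπ_j(v).

If v⁻ is on the sink side of a cut, moving v⁺ to that side does not increase the capacity. The remaining finite cuts correspond to separations: a vertex is in L∖R, L ∩ R or R∖L according as two, one or none of its copies are on the source side. The capacity is then (2).

*Proof of Lemma 2.* Fix an H-decomposition of G of size k. Regard each π_i as a distribution on V. Suppose that no first-type candidate satisfies the lemma.

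Then, for every i, no set of at most k vertices leaves only components of G with π_i-mass at most 2/3. Otherwise its intersection with C would satisfy the hypothesis of Fact 1(b) in G[C]. The resulting candidate would multiply the i-th factor of (1) by at most 3/4 on every component, and no factor can increase.

Some bag of the extended decomposition leaves only components of π_i-mass at most 1/2. By the previous paragraph it has more than k vertices, so it is N[C_i] for a base component C_i. Removing only N(C_i) leaves the same components together with C_i. Since |N(C_i)| ≤ k, it follows that

π_i(C_i) > 2/3 for every i.

Choose j with C₁ ∈ H_j. Lemma 1 gives x_j(C₁) ≤ k, while x_j(C) > 2k. Hence π_j(C₁) < 1/2, so C_j ≠ C₁. Distinct base components are disjoint, so in fact π_j(C₁) < 1/3.

Now consider the separation (N[C₁] ∩ C, C∖C₁) of G[C]. Its value in (2) is at most

k + 12k(1/3 + 1/3) = 9k.

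The minimizing separation (L, R) therefore has order at most 9k ≤ b, and satisfies π₁(R∖L) ≤ 3/4 and π_j(L∖R) ≤ 3/4. Every component of C − (L ∩ R) lies in L∖R or in R∖L. So on each component, one factor of (1) is multiplied by at most 3/4. ∎

*Proof of Theorem 2.* Take the correct k. Initially Φ ≤ n^t, and step 2 is reached only when Φ(C) > (2k)^t > 1. By Lemma 2, each branch executes step 3 at most O(t log n) times.

Deleting a set one vertex at a time adds at most its size to the depth. So each execution of step 3 adds at most b, and step 1 adds at most 2γk. The restriction of x_i to C is a cover of G[C], so step 1 leaves a graph in H_i.

Every execution of step 3 deletes at least one vertex, so the total time is polynomial. ∎

### 7.3 Theorem 3: cutting or improving

*Size and running time.* Between resets, the sets X_i are fixed and a pair that stops being live never becomes live again. At the start of each iteration, all pairs in A × A are live.

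Step 1 destroys all pairs in (A ∩ L) × (A ∩ R). Step 2 destroys all of A × A, because afterwards no component meets both A and X_i. Each of these steps destroys at least one pair, and at least 4K pairs per added vertex. There are K² pairs, so |S| ≤ K/4 and there are at most K² such steps between resets.

Step 3 preserves G − X_i ∈ H_i and decreases |X_i|. So there are at most tn resets. On termination, every component with more than K/2 vertices of W contains no hyperedge, and hence belongs to H.

*No failure.* Assume (3), and suppose that steps 1 and 2 do not apply. We show that step 3 does. Put q = 16αk. Then q ≥ k, and (3) gives |A| > K/2 ≥ 9q.

**Claim A.** *Every separation (L, R) of G of order at most k has a side containing at most q vertices of A.*

We may assume that both sides meet A. Since step 1 does not apply, Fact 1(a) shows that the ratio of (L, R) exceeds 1/(4αK). Thus |A ∩ L| · |A ∩ R| < 4αKk. The larger factor is at least |A|/2 > K/4, so the smaller one is below q.

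**Claim B.** *In an H-decomposition of size k, some base component C satisfies |A∖C| ≤ q.*

Each edge of the extended decomposition defines a separation of order at most k. Direct the edge away from a side containing at most q vertices of A. Some node has no outgoing edge. If it is the base leaf of a component C, the small side of its edge is V∖C, and the claim holds.

Otherwise its bag B has at most k vertices. Each component of G − B lies on the small side of an incident edge, so it contains at most q vertices of A. Start with L = B, and add these components one at a time until |A ∩ L| > q. At that point |A ∩ L| ≤ 2q. Let R consist of B and the remaining components. Then |A ∩ R| ≥ |A| − 2q > q, which contradicts Claim A.

**The improvement.** Take C from Claim B, and choose i with C ∈ H_i. Since step 2 does not apply, Menger's theorem gives

|Y_i| > |A|²/(4K) > K/16.

Any of the disjoint paths that ends outside C either starts in A∖C or meets N(C). Hence |Y_i∖C| ≤ q + k. The set D = N(C) ∪ (Y_i∖C) therefore has at most q + 2k ≤ 18αk vertices.

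Remove D from G − (X_i∖Y_i). What remains is the disjoint union of a subset of C and a subset of V∖N[C], with no edges between them. The first part is in H_i because C is. The second part avoids X_i, so it is in H_i as well.

Thus G − (X_i∖Y_i) has an H_i-deletion set of size at most 18αk. By (3), the routine returns D_i with

|D_i| ≤ β(18αk)^c ≤ K/16 < |Y_i|.

So step 3 applies. ∎

### 7.4 Theorem 4(a) and (b): decompositions and forests

*Proof of (a).* Fix K ≥ 4. We process connected sets C ∉ H with |N(C)| ≤ K, starting from C = V. Pick any v ∈ C, and define D_C as follows.

- If |N(C)| < K, let D_C = {v}.
- If |N(C)| = K, let S = Cut(N(C)) and D_C = (S ∩ C) ∪ {v}.

Create a node C with bag B_C = N(C) ∪ D_C. Each component of C − D_C that belongs to H becomes a base component attached to C. The other components become children of C.

We check that each child C′ has |N(C′)| ≤ K. This is immediate in the first case. In the second, C′ lies in a component Q of G − S, and Q ∉ H because C′ ∉ H. We have N(C′) ⊆ S ∪ {v} ∪ (Q ∩ N(C)). Theorem 3 then gives |N(C′)| ≤ K/4 + 1 + K/2 ≤ K.

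The sets D_C are nonempty and disjoint, so the resulting tree T has at most n nodes. It is an H-decomposition with M equal to the union of the D_C, for three reasons:

- Every component of C − D_C has its neighborhood in B_C.
- A vertex of D_C occurs exactly in B_C and in the bags of the descendants of C to which it is adjacent. These nodes form a subtree.
- An edge of G[M] lies in the bag of the node at which its last endpoint is removed.

Every bag has at most K + K/4 + 1 ≤ 2K vertices.

Run this construction for K = 4, 8, 16, … until no call fails. To bound the final K, write ℓ = log βk and K = μβ(k√ℓ)^c with μ ≥ 2. Then log K ≤ (log μ + 2c + 1)ℓ. So (3) holds whenever

μ ≥ 16(18c₀)^c (log μ + 2c + 1)^{c/2}.

This is true for all μ above a constant depending only on c. Hence 2K ≤ κ(k) for a suitable λ. ∎

*Proof of (b).* Use the tree T just built, and put w = 2K. The *home* of a vertex is the lowest node of T that contains it. For a connected subtree R of T, let U(R) be the set of vertices with home in R.

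**Claim C.** *For a node C of R, each component of U(R) − B_C belongs to H or lies in U(R′) for a component R′ of R − C.*

A component that meets C lies in C − D_C, because N(C) ∪ D_C has been removed. It therefore lies in one base component or in one child C′. In the latter case its homes lie in the part of R at or below C′. A component that avoids C has all its homes in the part of R that is not at or below C. Each of these parts is a component of R − C.

A *boundary edge* of R is an edge of T with exactly one end in R. Call R a *state* if it has at most three boundary edges. There are O(n³) states. A *probe* of a state R is a node C of R such that all components of R − C are states.

If R has at most two boundary edges, every node is a probe. If it has three, the median of their three ends in R is a probe, and it leaves components with at most two boundary edges.

Define h(R) = 0 if U(R) ∈ H. Otherwise let

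h(R) = 1 + min over probes C of max over components R′ of R − C of h(R′),

where the maximum over no components is 0. Dynamic programming computes h in polynomial time. By Claim C, deleting the bag of each chosen probe gives an elimination forest of depth at most w · h(T). It remains to bound h(T).

**Claim D.** *Suppose R has at most two boundary edges and m marked nodes. Then O(log m) probes on each branch suffice to reach states with at most two boundary edges and no marked node.*

Probe a centroid of the marks, which leaves at most half of them in each component. In a component with three boundary edges, probe the median next. Repeat until no mark remains.

Marking every node gives h(T) = O(log n).

For the second bound, let R have at most two boundary edges and top node C. Then U(R) is obtained from the connected set C by removing at most two descendant sets C′. Unless U(R) = C, every component of U(R) contains a neighbor of a removed set. Since |N(C′)| ≤ K, there are at most w components.

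In each component that is not in H, choose the first vertex of an optimal elimination forest, and mark its home. By Claim D, O(log w) probes lead to states R′ with at most two boundary edges such that U(R′) avoids all the chosen vertices. If U(R) ∉ H, the elimination distance of U(R′) is therefore smaller than that of U(R).

After at most d repetitions the distance is zero. Hence h(T) = O(d log w). The marks are used only in this analysis, and the algorithm does not need them. ∎

### 7.5 Theorems 4(c) and 5: deletion and equivalence

The next lemma is the usual packing and covering argument on a tree.

**Lemma 3.** *Given an H-decomposition of size w and a recognition algorithm for H, one can find a deletion set of size at most ws in polynomial time.*

*Proof.* Root the extended decomposition at a node that is not a base leaf. Let V_u be the set of vertices that occur only in bags at or below node u.

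Start with Y = ∅. While G − Y ∉ H, choose a deepest node u with V_u∖Y ∉ H, and add its bag B_u to Y. The node u is not a base leaf, so |B_u| ≤ w.

For each iteration, fix an obstruction in V_u∖Y before the update. We claim that these obstructions are pairwise disjoint. A later obstruction is connected and avoids both B_u and the earlier Y. If it met V_u, it would lie in V_{u′}∖Y for a single child u′ of u. This contradicts the choice of u.

Every deletion set meets each of these obstructions, so there are at most s iterations. ∎

*Proof of Theorem 4(c).* Part (a) and Lemma 3 give a deletion set Y with |Y| ≤ sκ(s) ≤ κ(s)². We now work in rounds.

In each round, apply part (a) to every current component Q ∉ H. Mark the homes of the vertices of Y ∩ Q, with multiplicity, and delete the bag of a centroid. By Claim C, each new component belongs to H or contains at most half of Y ∩ Q.

A component outside H must meet Y, so there are O(log κ(s)) rounds. Within a round, the components Q are disjoint, so their deletion numbers s_Q sum to at most s. Since κ(z)/z is nondecreasing, the round deletes at most Σ κ(s_Q) ≤ κ(s) vertices. ∎

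*Proof of Theorem 5.* An algorithm for deletion gives the other two by Theorem 4(a) and (b), using k ≤ d.

Conversely, an algorithm for either of the other problems recognizes H, since its output has value zero exactly on H. Because k ≤ d ≤ s, it also yields an H-decomposition of size at most βs^c. Lemma 3 then gives a deletion set of size at most βs^{c+1}. ∎

### 7.6 Bipartite graphs and Proposition 1

*Bipartite graphs are O(log n)-roundable.* A cover must give weight at least 1 to every odd cycle. A lightest odd cycle can be found by shortest paths in the bipartite double cover. So the ellipsoid method computes a minimum cover.

We use the rounding for vertex multicut of Garg et al. (2004). Suppose vertex weights of total z give weight at least 1 to every path joining a prescribed pair. Then one can find, in polynomial time, O(z log n) vertices that meet all such paths.

Given a cover x, prescribe the pairs all of whose connecting paths have x-weight at least 1/2, counting endpoints. Round 2x and delete the resulting set.

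In a remaining component, fix a vertex r. Every vertex u of the component is joined to r, in the original graph, by a path of x-weight below 1/2. Color u by the parity of the length of that path. A monochromatic edge would give an odd closed walk, and hence an odd cycle, of weight below 1. So the component is bipartite. ∎

*Proof of Proposition 1.* Fix a vertex-minimal graph F ∉ H, which is connected. Form G′ by attaching to each vertex v of G a copy F_v of F, with one vertex identified with v.

Every component of F_v − v belongs to H and has neighborhood {v}. So tree decompositions and elimination forests of G give solutions for G′ of no larger value.

Conversely, take an extended decomposition of G′, and replace each vertex of F_v by v in every bag. This gives a tree decomposition of G. If F_v meets a base component C, it also meets N(C), because F_v is connected and not in H. So the bag of each base leaf is now contained in the bag of its neighbor, and the base leaves can be dropped.

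Given an elimination forest of G′, delete v from G whenever the forest first deletes a vertex of F_v. For every surviving component U of G, the copies F_v with v ∈ U are intact. They lie in a single current component of G′, which is not in H. Hence each round deletes at most one vertex from U, and G is empty by the time the forest ends. ∎
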